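\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\DeclareMathOperator{\Se}{S}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sps}{\mathscr{S}_{\ell}}
\newcommand{\spsb}{\mathscr{S}_{\bar\ell}}
\newcommand{\br}{\underline{L}_{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

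\title{Generalized Mixability Without Smoothness,\\ and the Achievable Constant Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which convex regularizers (entropies) $\Phi$ lead to constant regret in prediction with expert advice. Mhammedi and Williamson proved that a loss $\ell$ with mixability constant $\eta_\ell$ is \emph{$\Phi$-mixable} exactly when $\eta_\ell\Phi-\Se$ is convex, where $\Se$ is the Shannon entropy. Their theorem requires finitely many outcomes, finitely many experts, finite losses, and second derivatives of both $\Phi$ and the Bayes risk. We remove all of these requirements. For a finite pool of experts, the generalized mixability constant of every loss with $\eta_\ell<+\infty$ equals $\eta_\ell\kappa_\Phi$, where $\kappa_\Phi$ is the largest $c$ for which $\Phi-c\Se$ is convex. No smoothness or topological assumption is needed. The characterization extends to every measurable pool when the superprediction set is closed. We then pass from the generalized aggregating algorithm to arbitrary strategies. For such a loss with $\eta_\ell>0$, a horizon-independent regret bound against mixtures of experts is achievable if and only if it dominates $\eta_\ell^{-1}\KL(\cdot\|\pi)$ for some prior $\pi$.
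\end{abstract}

\section{Introduction}

A learner who combines the predictions of several experts has to decide how to weigh them, and would like a regret that does not grow with time. Vovk's \emph{Aggregating Algorithm} (AA) \cite{Vovk98} uses exponential weights. If the loss is \emph{$\eta$-mixable}, its regret against $k$ experts never exceeds $\eta^{-1}\log k$. This paper determines, in a general setting, which other weighting schemes and which other constant regret bounds are possible.

Reid et al.\ \cite{Reid15} replaced the relative entropy behind exponential weights by the divergence $D_\Phi$ of a convex function $\Phi$. This gives the notion of \emph{$\Phi$-mixability} and the \emph{Generalized Aggregating Algorithm} (GAA), whose regret is bounded by a divergence from the prior. Mhammedi and Williamson \cite[Theorem 16]{MW18} showed that a loss $\ell$ is $\Phi$-mixable if and only if $\eta_\ell\Phi-\Se$ is convex. They assume that the outcome set and the pool of experts are finite, that $\ell$ is closed, admissible and finite-valued, and that $\Phi$ and the Bayes risk of $\ell$ are twice differentiable. Smoothness enters through the ``only if'' direction, which compares Hessians. A variant in their appendix relaxes the condition on the Bayes risk, but keeps finitely many outcomes and a twice differentiable $\Phi$. The later geometric treatment of mixability by Cabrera Pacheco and Williamson \cite{CW23} also concerns twice differentiable losses on finite outcome sets. Alquier \cite{Alquier21} analyzes non-exponential weights on general pools, with regret bounds of order $\sqrt T$.

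A second line of work gives lower bounds for all strategies. Vovk \cite{Vovk98} showed that $\eta_\ell^{-1}\log k$ is optimal as $k\to\infty$, and a theorem of Watkins (see \cite{Vovk99,VZ09}) gives optimality for each fixed $k$. These results compare the learner with a single expert. They do not say which bounds of the form $D_\Phi(\mu,q)$, holding simultaneously for all mixtures $\mu$ of experts, can be achieved. Achievability of comparator-dependent bounds has been studied in other online games by Koolen \cite{Koolen13} and Foster et al.\ \cite{FRS15}.

\paragraph{Contributions.}
Our main result (Theorem \ref{thm:main}) characterizes $\Phi$-mixability for arbitrary outcome sets, for losses that may be infinite, and for entropies that need not be differentiable or even continuous. The necessary condition holds on every pool, for every loss with $\eta_\ell<+\infty$. The resulting formula $\eta^\Phi_\ell=\eta_\ell\kappa_\Phi$ needs no further assumption on a finite pool, and only a closed superprediction set on an infinite one.

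The proof does not use the Bayes risk. Suppose that the convexity condition fails, and apply $\Phi$-mixability to several slightly different exponential mixtures of the same two actions. The resulting action improves on the exponential mixture at every outcome, by enough to raise the learning rate by a fixed amount. This pushes the learning rate above $\eta_\ell$, which is impossible. The argument works for every monotone, translation-equivariant potential, concave or not (Theorem \ref{thm:pot}).

We can therefore apply it to the value function of the game. This gives the exact long-horizon minimax value for every such potential (Theorem \ref{thm:value}), and all achievable constant regret bounds against mixtures of experts (Theorem \ref{thm:pen}). In particular, for a loss with closed superprediction set, $\Phi$-mixability is necessary for \emph{any} algorithm to match the bounds $D_\Phi(\cdot,q)$ (Corollary \ref{cor:op}).

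\paragraph{Layout.}
\S\ref{sec:loss} describes the losses we consider. \S\ref{sec:mix} contains the characterization of $\Phi$-mixability, and \S\ref{sec:all} treats arbitrary strategies. Theorem \ref{thm:main} is proved where it is stated. The other proofs are in Appendix \ref{app:proofs}.

\paragraph{Notation.}
The \emph{pool} of experts is a measurable space $(\Theta,\Sigma)$, and $\cP$ is its set of probability measures. A \emph{finite pool} is $[k]=\{1,\dots,k\}$ with all subsets measurable, in which case $\cP$ is the simplex $\Delta_k$. Unless stated otherwise, a \emph{partition} $Q=(B_1,\dots,B_k)$ of $\Theta$ has finitely many non-empty measurable cells, and $\mu_Q=(\mu(B_i))_{i\in[k]}$. As in \cite{MW18}, the Shannon entropy $\Se(m)=\sum_i m_i\log m_i$ carries the sign that makes it convex. We write $\KL$ for relative entropy and $\ip{\mu}{d}$ for the integral of $d$ with respect to $\mu$, and we set $0\cdot\infty=0$ and $e^{-\infty}=0$. For $\eta>0$, $q\in\cP$ and $p\in[0,1]$, let
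\[
E^\eta_q(d)=-\eta^{-1}\log\ip{q}{e^{-\eta d}},\qquad
E^\eta_p(s_0,s_1)=-\eta^{-1}\log\big((1-p)e^{-\eta s_0}+pe^{-\eta s_1}\big).
\]
Operations and inequalities on vectors and functions are pointwise. Table \ref{tab} lists the main symbols.

\section{Loss Functions}\label{sec:loss}

Let $\cX$ (outcomes) and $\cA$ (actions) be arbitrary sets. A \emph{loss} is a map $\ell\colon\cA\to[0,+\infty]^{\cX}$ such that $\ell_x(a)<+\infty$ for at least one pair $(x,a)$. Its \emph{superprediction set} is
\[
\sps=\{s\in[0,+\infty]^{\cX}\colon s\ge\ell(a)\text{ for some }a\in\cA\}.
\]

\begin{definition}[Regularity and closure]\label{def:reg}
A loss $\ell$ is \emph{regular} if $\sps$ is closed in the product topology. The \emph{closure} of a loss $\ell$ is the loss $\bar\ell(s)=s$ on the action set
\[
\spsb=\{s\in[0,+\infty]^{\cX}\colon s+\eps\in\sps\text{ for all }\eps>0\}.
\]
\end{definition}

If $\cA$ is compact and every $\ell_x$ is lower semicontinuous, then $\ell$ is regular, because $\sps$ is the projection of a closed set along $\cA$. A regular loss satisfies $\spsb=\sps$. The closure is needed only in \S\ref{sec:all}, where the learner may give away an arbitrarily small amount. Losses are not assumed to be regular unless we say so.

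\section{Mixability in the Expert Game}\label{sec:mix}

In round $t$ the experts announce their \emph{advice}. This is a map $A^t\colon\Theta\to\cA$ such that $\ell_x(A^t)\colon\theta\mapsto\ell_x(A^t(\theta))$ is measurable for each $x$. The learner's \emph{strategy} chooses $a^t\in\cA$ as a function of $A^t$ and the past, and then an outcome $x^t$ is revealed. A \emph{play} of length $T\ge0$ is any sequence $(A^t,x^t)_{t\le T}$. The cumulative losses of the learner and of the experts are
\[
\Loss(T)=\sum_{t=1}^T\ell_{x^t}(a^t),\qquad L_T=\sum_{t=1}^T\ell_{x^t}(A^t)\in[0,+\infty]^\Theta .
\]

\subsection{The Aggregating Algorithm and Classical Mixability}

\begin{definition}[$\eta$-mixability]\label{def:eta}
A loss $\ell$ is \emph{$\eta$-mixable} if $E^\eta_p(s_0,s_1)\in\sps$ for all $s_0,s_1\in\sps$ and $p\in[0,1]$; that is, if $e^{-\eta\sps}$ is convex. The \emph{mixability constant} $\eta_\ell$ is the supremum of such $\eta>0$, and is $0$ if there are none. It is \emph{attained} if $\eta_\ell=0$ or $\ell$ is $\eta_\ell$-mixable. We write $\bar\eta_\ell=\eta_{\bar\ell}$.
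\end{definition}

A loss is $\alpha$-mixable for every $\alpha\in(0,\eta_\ell)$. The constant of a closure, and hence of a regular loss, is attained whenever it is finite (Lemma \ref{lem:basic}).

Suppose that $\ell$ is $\eta$-mixable, and that the pool is finite or $\ell$ is regular. The AA with prior $\pi\in\cP$ forms $q^{t}\propto e^{-\eta L_{t-1}}\pi$ and plays an action with $\ell_x(a^t)\le E^\eta_{q^t}(\ell_x(A^t))$ for all $x$. Such an action exists by Lemma \ref{lem:basic}(d). These bounds telescope, and the Gibbs formula \eqref{gibbs} gives
\begin{equation}\label{aa}
\Loss(T)\le E^\eta_\pi(L_T)\le\ip{\mu}{L_T}+\eta^{-1}\KL(\mu\|\pi)\qquad\text{for all }\mu\in\cP .
\end{equation}
(Once $E^\eta_\pi(L_t)$ is infinite, any action will do.) If the pool is finite and only $\bar\ell$ is $\eta$-mixable, then \eqref{aa} holds up to any additive $\eps>0$, since the learner can pay an extra $\eps2^{-t}$ in round $t$.

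Our results are stated in terms of $\eta_\ell$, whereas \cite{MW18} uses the Hessian formula of van Erven et al.\ \cite{ERW12}. To connect the two, we record a derivative-free version of that formula. It is not used in the later proofs.

\begin{proposition}\label{prop:bayes}
Let $\cX=[n]$, let $\ell(\cA)$ be a closed subset of $[0,+\infty)^n$, and let $\br(p)=\inf_a\ip{p}{\ell(a)}$ be the Bayes risk. For $\eta>0$, the loss $\ell$ is $\eta$-mixable if and only if $\eta\br+\Se$ is convex on the relative interior $\ri\Delta_n$. In particular, $\eta_\ell$ is attained if it is finite.
\end{proposition}

\subsection{Entropies and $(\eta,\Phi)$-Mixability}

An \emph{entropy} is a convex function $\Phi\colon\cM\to\R$, where $\cM\subseteq\cP$ is a convex set containing two mutually singular measures. Every real convex function on $\Delta_k$, $k\ge2$, qualifies. The \emph{divergence} of $\Phi$ is defined through the directional derivative, as in \cite{MW18}:
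\[
D_\Phi(\mu,q)=\Phi(\mu)-\Phi(q)-\Phi'(q;\mu-q)\in[0,+\infty],\qquad \mu,q\in\cM .
\]

\begin{definition}[$\Phi$-mixability \cite{Reid15,MW18}]\label{def:phi}
A loss $\ell$ is \emph{$\Phi$-mixable} if for every $q\in\cM$ and every advice $A$ there is $a\in\cA$ such that
\[
\forall x\in\cX,\qquad \ell_x(a)\le\Mix_\Phi(\ell_x(A),q):=\inf_{\mu\in\cM}\big[\ip{\mu}{\ell_x(A)}+D_\Phi(\mu,q)\big].
\]
It is \emph{$(\eta,\Phi)$-mixable} if it is $\eta^{-1}\Phi$-mixable. The \emph{generalized mixability constant} $\eta^\Phi_\ell$ is the supremum of such $\eta>0$, and is $0$ if there are none.
\end{definition}

The next lemma gives a meaning to ``$\eta\Phi-\Se$ is convex'' on an arbitrary pool.

\begin{lemma}\label{lem:equiv}
For an entropy $\Phi$ and $\eta>0$, the following are equivalent:
\begin{itemize}
\item[(i)] $\mu\mapsto\eta\Phi(\mu)-\Se(\mu_Q)$ is convex on $\cM$ for every partition $Q$;
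\item[(ii)] $\eta D_\Phi(\mu,q)\ge\KL(\mu\|q)$ for all $\mu,q\in\cM$.
\end{itemize}
On a finite pool, both are equivalent to the convexity of $\eta\Phi-\Se$ on $\cM$.
\end{lemma}

Accordingly, we define
\begin{equation}\label{kappa}
\kappa_\Phi=\max\{c\ge0\colon D_\Phi(\mu,q)\ge c\KL(\mu\|q)\text{ for all }\mu,q\in\cM\}.
\end{equation}
This number is finite, as one sees by taking $\mu$ to be an endpoint and $q$ the midpoint of a segment in $\cM$. On a finite pool it is the largest $c$ for which $\Phi-c\Se$ is convex. The first step towards the characterization is qualitative.

\begin{proposition}\label{prop:start}
If $\ell$ is $\Phi$-mixable for some entropy $\Phi$, then $\eta_\ell>0$.
\end{proposition}

\subsection{Potentials}

Reid et al.\ \cite{Reid15} observed that the analysis of the GAA rests on the way the convex dual of $\Phi$ commutes with translations. We keep this property and monotonicity, and drop everything else.

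\begin{definition}[Local $F$-mixability]\label{def:pot}
A \emph{potential} is a non-decreasing function $F\colon\R^k\to\R$ with $F(L+c)=F(L)+c$ for all $L\in\R^k$ and $c\in\R$. A loss $\ell$ is \emph{locally $F$-mixable} if the following holds. For every $L\in\R^k$ and all $s_1,\dots,s_k\in\sps$ with $s_i\le s_j+1$ for all $i,j$, there is $a\in\cA$ such that
\[
\ell_x(a)\le F(L+s(x))-F(L)
\]
at every $x$ where the vector $s(x)=(s_i(x))_{i\in[k]}$ is finite.
\end{definition}

Every potential is $1$-Lipschitz in the maximum norm. The following theorem is the main technical step of the paper.

\begin{theorem}\label{thm:pot}
Let $0<\eta_\ell<+\infty$ and let $F$ be a potential. If $\ell$ is locally $F$-mixable, then for every $L\in\R^k$ there is $\pi\in\Delta_k$ such that
\begin{equation}\label{support}
\forall d\in\R^k,\qquad F(L+d)\ge F(L)+E^{\eta_\ell}_\pi(d).
\end{equation}
\end{theorem}

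The converse is immediate when $\eta_\ell$ is attained. In that case, whenever the learner can keep up with a potential, exponential weights at rate $\eta_\ell$ are enough to do so.

\subsection{The General Characterization of $\Phi$-Mixability}

\begin{theorem}\label{thm:main}
Let $\ell$ be a loss with $\eta_\ell<+\infty$, and let $\Phi$ be an entropy.
\begin{itemize}
\item[(i)] If $\ell$ is $\Phi$-mixable, then $\eta_\ell\kappa_\Phi\ge1$.
\item[(ii)] If the pool is finite or $\ell$ is regular, then
\[
\boxed{\eta^\Phi_\ell=\eta_\ell\,\kappa_\Phi .}
\]
\item[(iii)] Suppose that $\ell$ is regular, or that the pool is finite and $\eta_\ell$ is attained. Then $\ell$ is $\Phi$-mixable if and only if $\eta_\ell\kappa_\Phi\ge1$. On a finite pool, this condition says that $\eta_\ell\Phi-\Se$ is convex.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop:start}, $\eta:=\eta_\ell>0$. Fix a partition $Q$ with $k$ cells and $\mu_0,\mu_1\in\cM$. Put $\mu_t=(1-t)\mu_0+t\mu_1$, $m_t=(\mu_t)_Q$ and $\varphi(t)=\Phi(\mu_t)$. By Lemma \ref{lem:equiv}, it suffices to show that $h(t)=\eta\varphi(t)-\Se(m_t)$ is convex on $[0,1]$. This is clear if $m_0=m_1$, so assume $m_0\neq m_1$.

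Let $I\subset(0,1)$ be a compact interval. The convex function $\varphi$ is continuous on $I$, so
\[
F(L)=\min_{t\in I}\big[\ip{m_t}{L}+\varphi(t)\big]
\]
defines a potential. Given $L$, let $\tau$ attain the minimum. For $t\in I$, optimality of $\tau$ gives $\Phi'(\mu_\tau;\mu_t-\mu_\tau)\ge-\ip{m_t-m_\tau}{L}$, and therefore
\[
D_\Phi(\mu_t,\mu_\tau)\le\ip{m_t}{L}+\varphi(t)-F(L).
\]
Given $s_1,\dots,s_k\in\sps$, let $A$ be advice that is constant on the $i$th cell, with loss at most $s_i$ there. Then $\Mix_\Phi(\ell_x(A),\mu_\tau)\le F(L+s(x))-F(L)$ whenever $s(x)$ is finite. Hence $\ell$ is locally $F$-mixable.

Now let $\tau$ be any interior point of $I$, and let $g$ be a subgradient of $\varphi$ at $\tau$. Choose $L$ with $\ip{m_1-m_0}{L}=-g$, so that $\tau$ attains the minimum defining $F(L)$. Theorem \ref{thm:pot} provides $\pi\in\Delta_k$ such that
\[
\varphi(t)-\varphi(\tau)-g(t-\tau)\ge E^\eta_\pi(d)-\ip{m_t}{d}\qquad(t\in I,\ d\in\R^k).
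\]
By \eqref{dual}, the supremum of the right side over $d$ is $\eta^{-1}\KL(m_t\|\pi)$. Taking $t=\tau$ shows that $\pi=m_\tau$. Thus, for $t\in I$,
\[
h(t)\ge\eta\varphi(\tau)+\eta g(t-\tau)+\big[\KL(m_t\|m_\tau)-\Se(m_t)\big].
\]
The vectors $m_t$, $t\in I$, have a common support, so the right side is finite and affine in $t$. It equals $h(\tau)$ at $t=\tau$. So $h$ has a supporting line at every interior point of $I$. As $I$ was arbitrary, $h$ is convex on $(0,1)$. Finally, $\Se$ is continuous, and the values of $\varphi$ at $0$ and $1$ are at least its limits there. Hence $h$ is convex on $[0,1]$.

(ii) and (iii). Suppose that $\ell$ is $\alpha$-mixable and that $\Psi$ is an entropy with $\alpha\kappa_\Psi\ge1$. By \eqref{gibbs}, $\Mix_\Psi(d,q)\ge E^\alpha_q(d)$, so Lemma \ref{lem:basic}(d) shows that $\ell$ is $\Psi$-mixable. (For finite $\cX$ and $\Theta$, this implication is \cite[Theorem 13]{MW18}.) With $\alpha=\eta_\ell$ and $\Psi=\Phi$, this and (i) prove (iii).

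For (ii), take $\Psi=\gamma^{-1}\Phi$ with $\gamma>0$, so that $\kappa_\Psi=\kappa_\Phi/\gamma$. If $\ell$ is $\Psi$-mixable, then $\gamma\le\eta_\ell\kappa_\Phi$ by (i). If $\gamma<\eta_\ell\kappa_\Phi$, then $\ell$ is $\alpha$-mixable for $\alpha=\gamma/\kappa_\Phi<\eta_\ell$, and hence $\Psi$-mixable.
\end{proof}

Under the assumptions of \cite{MW18}, one recovers Theorem 16 and Corollary 17 of that paper by expressing the convexity conditions of Proposition \ref{prop:bayes} and Theorem \ref{thm:main} through Hessians.

\begin{remark}
The hypotheses that remain on a finite pool cannot be dropped.
\begin{itemize}
\item A loss with one action has $\eta_\ell=+\infty$ and is $\Phi$-mixable even if $\kappa_\Phi=0$.
\item If $\eta_\ell<+\infty$ is not attained, the equivalence in (iii) fails for $\Phi=\Se/\eta_\ell$.
\item Suppose that $\cM$ contains no mutually singular pair. Let $\cX=\cA=\{0,1\}$, with $\ell_x(a)=0$ if $a=x$ and $+\infty$ otherwise, so that $\eta_\ell=0$. Then $\Mix_\Phi(\ell_x(A),q)$ is finite only if some $\mu\in\cM$ is carried by $\{A=x\}$, which happens for at most one $x$. So $\ell$ is $\Phi$-mixable for every convex $\Phi$ on $\cM$.
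\end{itemize}
\end{remark}

\begin{example}[A non-smooth entropy]
The square loss on $\cX=\cA=[0,1]$ is regular and has $\eta_\ell=2$ \cite{HKW98}. Let $\Phi=c\Se+\Psi$ on $\Delta_k$, where $c\ge0$ and $\Psi$ is convex and piecewise affine, such as an $\ell_1$ distance to a prior. Then $\kappa_\Phi=c$, because $\Psi$ is affine on a relatively open set. So $\eta^\Phi_\ell=2c$, however large $\Psi$ is.
\end{example}

\begin{example}[A continuum of experts]
Let $\Theta=[0,1]$, and let $\cM$ consist of the measures with a bounded density $g$. Let $\Phi=\int_0^1 f(g(\theta))\,d\theta$, where $f(u)=u^b/(b-1)$, $b>0$, $b\ne1$. This family covers the Tsallis entropies and the $\chi^2$ regularizer of \cite{Alquier21}. Suppose that $\kappa_\Phi>0$. Take two densities that have the values $(u,u')$ and $(u',u)$ on two short intervals of equal length, and agree elsewhere. Lemma \ref{lem:equiv} then shows that $f(u)-\kappa_\Phi u\log u$ is midpoint convex. Hence $\kappa_\Phi\le uf''(u)=bu^{b-1}$ for all $u>0$, a contradiction. So no loss with $\eta_\ell<+\infty$ is $(\eta,\Phi)$-mixable for any $\eta>0$.
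\end{example}

\section{Arbitrary Strategies and the Optimality of Relative Entropy}\label{sec:all}

When $\Phi$-mixability fails, the GAA cannot be run, but another algorithm might still satisfy its bounds. We now show that this does not happen, even if the horizon is known in advance. The first step is the two-expert case of Watkins' theorem \cite{Vovk99,VZ09}, for which we give a direct proof that is valid for every loss.

\begin{proposition}\label{prop:two}
Let $B>0$. Suppose that for every $T$, some strategy for two experts guarantees $\Loss(T)\le\min_\theta L_T(\theta)+B$. Then $\bar\eta_\ell\ge B^{-1}\log2$.
\end{proposition}

Let $F$ be a potential on $\R^k$. Define $W_T(F)$ as the infimum of all $c\in\R$ such that some strategy for the pool $[k]$ guarantees $\Loss(T)\le F(L_T)+c$ on every play with $L_T\in\R^k$. The choice $F(L)=\min_iL_i$ gives the usual minimax regret on such plays.

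\begin{theorem}\label{thm:value}
If $0<\bar\eta_\ell<+\infty$, then for every potential $F$ the sequence $W_T(F)$ is non-decreasing, and
\[
\lim_{T\to\infty}W_T(F)=\min_{\pi\in\Delta_k}\ \sup_{d\in\R^k}\big[E^{\bar\eta_\ell}_\pi(d)-F(d)\big].
\]
\end{theorem}

Thus the limiting value depends on the loss through a single number, and it is matched by the AA with a suitable prior.

We return to a general pool. A \emph{penalty} is any function $R\colon\cP\to\R\cup\{+\infty\}$ that is finite somewhere; it need not be convex. It is \emph{achievable} if, for every $T$ and every $\eps>0$, some strategy guarantees on all plays that
\[
\forall\mu\in\cP,\qquad\Loss(T)\le\ip{\mu}{L_T}+R(\mu)+\eps .
\]

\begin{theorem}\label{thm:pen}
Let $\ell$ be a loss with $\bar\eta_\ell<+\infty$, and let $R$ be a penalty.
\begin{itemize}
\item[(i)] Suppose that $\bar\eta_\ell>0$. If $R$ is achievable, then there is $\pi\in\cP$ such that
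\[
\forall\mu\in\cP,\qquad R(\mu)\ge\bar\eta_\ell^{-1}\KL(\mu\|\pi).
\]
The converse holds if the pool is finite or $\ell$ is regular.
\item[(ii)] If $\bar\eta_\ell=0$ and $R$ is finite at two mutually singular measures, then $R$ is not achievable.
\end{itemize}
\end{theorem}

Theorem 18 of \cite{MW18} states that, among twice differentiable entropies, $\Se$ minimizes the GAA's worst-case bound against single experts. Theorem \ref{thm:pen} compares the AA with every strategy, and one prior serves for all $\mu$ at once.

\begin{corollary}\label{cor:op}
Let $\ell$ be regular with $\eta_\ell<+\infty$.
\begin{itemize}
\item[(i)] For an entropy $\Phi$, the loss $\ell$ is $\Phi$-mixable if and only if the penalty $D_\Phi(\cdot,q)$, extended by $+\infty$ outside $\cM$, is achievable for every $q\in\cM$.
\item[(ii)] If $\eta_\ell>0$ and $\varnothing\ne\mathcal C\subseteq\cP$, then the minimax regret against $\inf_{\mu\in\mathcal C}\ip{\mu}{L_T}$ converges, as $T\to\infty$, to
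\[
\eta_\ell^{-1}\inf_{\pi\in\cP}\sup_{\mu\in\mathcal C}\KL(\mu\|\pi).
\]
\end{itemize}
\end{corollary}

Apart from the factor $\eta_\ell^{-1}$, the last quantity is the minimax redundancy of $\mathcal C$, familiar from the redundancy--capacity theorem of universal coding \cite{Haussler97}.

\section{Discussion and Future Work}

The characterization of Mhammedi and Williamson does not depend on differentiability or on finite dimension. It follows from the fact that mixing operations can be composed. For the same reason it constrains all strategies, since the limiting value function of the game is itself a potential that the learner can keep up with.

Three questions are not addressed here. First, Theorem \ref{thm:value} gives no rate of convergence in $T$. Second, our argument feeds the learner's actions back in as advice, so it does not cover a learner whose action set is larger than that of the experts. Third, bounds that multiply the experts' losses by a constant larger than one, as in \cite{Vovk98}, do not come from potentials. It would be interesting to know whether other entropies help in the last two settings.

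\begin{table}[h]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\sps$, $\bar\ell$ & Superprediction set and closure of $\ell$ (\S\ref{sec:loss})\\
$E^\eta_q$ & Exponential mixture with rate $\eta$ and weights $q$\\
$\eta_\ell$, $\bar\eta_\ell$ & Mixability constants of $\ell$ and $\bar\ell$ (Definition \ref{def:eta})\\
$\eta^\Phi_\ell$ & Generalized mixability constant (Definition \ref{def:phi})\\
$\kappa_\Phi$ & Convexity of $\Phi$ relative to the Shannon entropy, see \eqref{kappa}\\
$W_T(F)$ & Minimax excess over the potential $F$ at horizon $T$ (\S\ref{sec:all})\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Preliminaries}

We use the following standard properties of relative entropy (see, e.g., \cite{DE97}). For $q,\mu\in\cP$, measurable $d\colon\Theta\to(-\infty,+\infty]$ bounded below, and $m,\pi\in\Delta_k$,
\begin{align}
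E^\eta_q(d)&=\inf_{\nu\in\cP}\big[\ip{\nu}{d}+\eta^{-1}\KL(\nu\|q)\big],\label{gibbs}\\
\eta^{-1}\KL(m\|\pi)&=\sup_{d'\in\R^k}\big[E^\eta_\pi(d')-\ip{m}{d'}\big],\label{dual}\\
\KL(\mu\|q)&=\sup_Q\KL(\mu_Q\|q_Q).\label{part}
\end{align}
When the infimum in \eqref{gibbs} is finite, it is attained at $\nu\propto e^{-\eta d}q$. By the log-sum inequality, refining $Q$ does not decrease $\KL(\mu_Q\|q_Q)$; this uses only finite additivity. On $\Delta_k$, including its boundary, $D_{\Se}=\KL$. Pinsker's inequality states that $\KL((1-t,t)\|(1-p,p))\ge2(t-p)^2$.

For $p,p'\in(0,1)$ and $0<\alpha\le\eta$, the following bounds hold for all arguments $(s_0,s_1)$:
\begin{align}
E^\eta_{p'}&\le E^\eta_p+\eta^{-1}\log\max\Big\{\frac{p}{p'},\frac{1-p}{1-p'}\Big\},\label{contp}\\
E^\eta_p&\le E^\alpha_p\le E^\eta_p+(\alpha^{-1}-\eta^{-1})\log\frac1{\min\{p,1-p\}}.\label{conteta}
\end{align}
The first follows from the definition and the second from \eqref{gibbs}.

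\section{Technical Lemmas}

\begin{lemma}\label{lem:basic}
Let $\ell$ be a loss and $\eta>0$.
\begin{itemize}
\item[(a)] $\ell$ is $\alpha$-mixable for every $\alpha\in(0,\eta_\ell)$. If $0<\bar\eta_\ell<+\infty$, then $\bar\ell$ is $\bar\eta_\ell$-mixable.
\item[(b)] If $\sps$ is stable under $E^\eta_p$ for every $p\in[\frac13,\frac23]$, then $\ell$ is $\eta$-mixable.
\item[(c)] If $\spsb$ is stable under $E^\eta_p$ for one $p\in(0,1)$, then $\bar\ell$ is $\eta$-mixable.
\item[(d)] Suppose that $\ell$ is $\eta$-mixable, and that the pool is finite or $\ell$ is regular. Then $x\mapsto E^\eta_q(\ell_x(A))$ belongs to $\sps$ for every $q\in\cP$ and every advice $A$.
\end{itemize}
\end{lemma}

\begin{proof}
Superprediction sets are upward closed. Moreover, if $s\ge0$ and $s+\eps\in\spsb$ for all $\eps>0$, then $s\in\spsb$. So (a) follows from \eqref{conteta}.

For (b) and (c), let $P$ be the set of $p\in[0,1]$ for which the set in question is stable under $E^\eta_p$. It contains $0$ and $1$, and it contains $(1-p)p'+pp''$ whenever it contains $p,p',p''$. In particular, it is stable under products and under $p\mapsto1-p$. The intervals $2^{-j}[\frac13,\frac23]$, $j\ge0$, cover $(0,\frac23]$, which proves (b). In (c), the set $P$ is closed by \eqref{contp}, and it has a point strictly between any two of its points. So $P=[0,1]$.

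For (d), let $K=e^{-\eta\sps}$ and $u(x)=\ip{q}{e^{-\eta\ell_x(A)}}$. On a finite pool, $u\in K$ by convexity. If $\ell$ is regular, then $K$ is a compact convex subset of $\R^{\cX}$ in the product topology. If $u$ were outside $K$, some continuous linear functional $\Lambda$ would satisfy $\Lambda(u)>\sup_K\Lambda$. But $\Lambda$ is a linear combination of finitely many coordinates, so $\Lambda(u)=\int\Lambda(e^{-\eta\ell(A(\theta))})\,q(d\theta)\le\sup_K\Lambda$.
\end{proof}

\begin{lemma}\label{lem:pad}
Let $H$ be a function of the experts' cumulative losses with $H(L+c)=H(L)+c$ for all $c\ge0$. A strategy that guarantees $\Loss(T)\le H(L_T)$ also guarantees $\Loss(t)\le H(L_t)$ for $0\le t\le T$. The same is true if both guarantees are restricted to plays on which the experts' losses are finite.
\end{lemma}

\begin{proof}
Let $b=\inf_{x,a}\ell_x(a)<+\infty$, and choose $(x,a)$ with $\ell_x(a)\le b+\eps$. Extend a play of length $t$ by $T-t$ rounds in which all experts predict $a$ and the outcome is $x$. Then $\Loss(t)+(T-t)b\le H(L_t)+(T-t)(b+\eps)$. Let $\eps\downarrow0$.
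\end{proof}

\section{Proofs of the Results in the Main Text}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:bayes}}

For $p\in\ri\Delta_n$, the infimum defining $\br(p)$ is attained at some $s^p\in\ell(\cA)$, since $\ell(\cA)$ is closed and non-negative. Let $h=\eta\br+\Se$. By \eqref{gibbs}, the following two conditions are equivalent:
\begin{align}
&h(r)\ge\ip{r}{\eta s^p+\log p}&&\text{for all }p,r\in\ri\Delta_n;\label{tan}\\
&\ip{p}{e^{\eta(s^p-s)}}\le1&&\text{for all }p\in\ri\Delta_n,\ s\in\ell(\cA).\label{central}
\end{align}
Condition \eqref{central} is the supermartingale condition of Chernov et al.\ \cite{CKZV10}. It also appears in the proof of \cite[Theorem 7]{MW18}.

Suppose that $\ell$ is $\eta$-mixable. The point $e^{-\eta s^p}$ maximizes $u\mapsto\ip{p}{\log u}$ over the convex set $e^{-\eta\sps}$, and the first-order condition gives \eqref{central}. Since \eqref{tan} is an equality at $r=p$, the function $h$ is a supremum of affine functions, hence convex.

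Conversely, suppose that $h$ is convex. The smooth function $r\mapsto\eta\ip{r}{s^p}+\Se(r)$ majorizes $h$ and agrees with it at $p$. So its tangent at $p$ is the only supporting affine function of $h$ there. This proves \eqref{tan}. It also shows that $\br$ is differentiable along the simplex, with gradient $s^p$.

Let $m=E^\eta_\lambda(s_0,s_1)$ with $s_0,s_1\in\ell(\cA)$ and $\lambda\in[0,1]$. The inequality in \eqref{central} is linear in $e^{-\eta s}$, so it holds for $s=m$. Jensen's inequality then gives $\ip{p}{m}\ge\br(p)$ for all $p\in\ri\Delta_n$. For $\eps>0$, the function $\br(p)-\ip{p}{m}+\eps\sum_x\log p_x$ has a maximizer $p\in\ri\Delta_n$. At this point, $s^p_x-m_x+\eps/p_x$ does not depend on $x$. Averaging under $p$ shows that its value is at most $n\eps$, so $s^p\le m+n\eps$. Letting $\eps\downarrow0$ and using that $\ell(\cA)$ is closed, we get $m\in\sps$.

The last assertion holds because convexity is preserved as $\eta\uparrow\eta_\ell$.\qed

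\subsection{Proof of Lemma \ref{lem:equiv}}

By \eqref{part}, it suffices to fix $Q$ and show that $h(\mu)=\eta\Phi(\mu)-\Se(\mu_Q)$ is convex if and only if $\eta D_\Phi(\mu,q)\ge\KL(\mu_Q\|q_Q)$ for all $\mu,q\in\cM$.

If $h$ is convex, then $h(\mu)-h(q)\ge\lambda^{-1}[h(q^\lambda)-h(q)]$ for $q^\lambda=q+\lambda(\mu-q)$ and $\lambda\in(0,1]$. That is,
\[
\eta\Big[\Phi(\mu)-\Phi(q)-\frac{\Phi(q^\lambda)-\Phi(q)}{\lambda}\Big]\ge\Se(\mu_Q)-\Se(q_Q)-\frac{\Se(q^\lambda_Q)-\Se(q_Q)}{\lambda}.
\]
Letting $\lambda\downarrow0$ gives the required inequality.

Conversely, let $q=\lambda_0\mu^0+\lambda_1\mu^1$ with $\mu^0,\mu^1\in\cM$ and positive weights summing to one. By convexity of $\Phi$, the derivatives $\Phi'(q;\mu^j-q)$ are finite and $\sum_j\lambda_j\Phi'(q;\mu^j-q)\ge0$. Therefore
\begin{align*}
\eta\Big[\sum_j\lambda_j\Phi(\mu^j)-\Phi(q)\Big]&\ge\eta\sum_j\lambda_jD_\Phi(\mu^j,q)\\
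&\ge\sum_j\lambda_j\KL(\mu^j_Q\|q_Q)=\sum_j\lambda_j\Se(\mu^j_Q)-\Se(q_Q),
\end{align*}
and $h$ is convex.\qed

\subsection{Proof of Proposition \ref{prop:start}}

Choose $\nu_0,\nu_1\in\cM$ and $B\in\Sigma$ with $\nu_0(B)=0$ and $\nu_1(B)=1$. Put $\nu_t=(1-t)\nu_0+t\nu_1$ and $\varphi(t)=\Phi(\nu_t)$. The right derivative of $\varphi$ is monotone, so it is differentiable at some $p_0\in(0,\frac13)$ and at some $p_1\in(\frac23,1)$. Then $D_\Phi(\nu_t,\nu_{p_j})=O((t-p_j)^2)$ as $t\to p_j$. Since $\varphi$ is bounded above, there is $C>0$ such that
\[
D_\Phi(\nu_t,\nu_{p_j})\le C(t-p_j)^2\qquad(t\in[0,1],\ j=0,1).
\]

Let $s_0,s_1\in\sps$. Take advice that is constant on $B$, with loss at most $s_1$, and constant off $B$, with loss at most $s_0$. Applying $\Phi$-mixability at $q=\nu_\lambda$ and choosing $\mu=q$ shows that $\sps$ is stable under convex combinations. Applying it at $q=\nu_{p_j}$ shows that $\sps$ contains the functions
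\[
f_j=\inf_{t\in[0,1]}\big[(1-t)s_0+ts_1+C(t-p_j)^2\big],\qquad j=0,1.
\]

Fix $p\in[\frac13,\frac23]$ and write $p=(1-\lambda)p_0+\lambda p_1$. Given $t\in[0,1]$, define $t_j=p_jt/p$ if $t\le p$, and $t_j=1-(1-p_j)(1-t)/(1-p)$ otherwise. Then $t_j\in[0,1]$, $(1-\lambda)t_0+\lambda t_1=t$, and $|t_j-p_j|\le3|t-p|$. Using $t_j$ in the definition of $f_j$, we obtain
\[
(1-\lambda)f_0+\lambda f_1\le\inf_{t\in[0,1]}\big[(1-t)s_0+ts_1+9C(t-p)^2\big]\le E^\alpha_p(s_0,s_1),\qquad\alpha=\frac{2}{9C}.
\]
The last step uses Pinsker's inequality and \eqref{gibbs}. The left side lies in $\sps$, so the right side does too. By Lemma \ref{lem:basic}(b), $\ell$ is $\alpha$-mixable.\qed

\subsection{Proof of Theorem \ref{thm:pot}}

For $\eta>0$, define
\[
G_\eta(u)=\exp\big(-\eta F(-\eta^{-1}\log u)\big),\qquad u\in(0,+\infty)^k .
\]
This function is positive, non-decreasing and $1$-homogeneous in $u$, and it is continuous in $(\eta,u)$.

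It suffices to prove that $G_\eta$ is concave for every $\eta>\eta_\ell$. Indeed, $G=G_{\eta_\ell}$ is then concave as well. Let $g$ be a supergradient of $G$ at $u=e^{-\eta_\ell L}$. Monotonicity gives $g\ge0$. Homogeneity gives $G(u)=\ip{g}{u}$, and hence $G\le\ip{g}{\cdot}$. Evaluating this at $ue^{-\eta_\ell d}$ yields \eqref{support} with $\pi_i=g_iu_i/G(u)$.

Suppose, then, that $G_\eta$ is not concave for some $\eta>\eta_\ell$. We will show that $\ell$ is $\beta$-mixable for some $\beta>\eta_\ell$, which is a contradiction.

\medskip\noindent\textbf{Step 1: a direction along which $F$ does not increase.}
A superadditive $1$-homogeneous function is concave, so there are $u,u'$ with $G_\eta(u+u')<G_\eta(u)+G_\eta(u')$. Consider the segment from $y^0=u/G_\eta(u)$ to $y^1=u'/G_\eta(u')$. The function $G_\eta$ equals $1$ at both ends, and is less than $1$ at the point $(u+u')/(G_\eta(u)+G_\eta(u'))$ of the segment. Move $y^1$ slightly so that $y^1_i\ne y^0_i$ for all $i$. By continuity, the minimum of $G_\eta$ on the segment stays below the values at both ends. It is therefore attained at an interior point $y$.

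Let $L=-\eta^{-1}\log y$, and let $v$ be a small positive multiple of the vector $((y^1_i-y^0_i)/y_i)_i$. Then $0<|v_i|\le\frac12$ for all $i$, and $y(1+rv)$ lies on the segment for $|r|\le1$. The inequality $G_\eta(y(1+rv))\ge G_\eta(y)$ reads
\begin{equation}\label{flat}
F\big(L-\eta^{-1}\log(1+rv)\big)\le F(L)\qquad(|r|\le1).
\end{equation}
Define the constants
\[
\gamma_0=\frac{\eta}{\eta_\ell}>1,\qquad
\delta=\min\Big\{\frac1{6\gamma_0},\frac{\eta_\ell}{12}\Big\},\qquad
c=\frac{2(\gamma_0-1)\delta^2}{9\eta}\min_iv_i^2>0 .
\]

\medskip\noindent\textbf{Step 2: improving an exponential mixture.}
Let $\alpha\in[\eta_\ell/2,\eta_\ell)$ and $\gamma=\eta/\alpha\in(\gamma_0,2\gamma_0]$. Fix $s_0,s_1\in\sps$ and $p\in[\frac13,\frac23]$, and omit the arguments $(s_0,s_1)$ from the notation. Since $\ell$ is $\alpha$-mixable and $|\delta v_i|\le\frac1{12}$, the functions
\[
\sigma_i=E^\alpha_{p+\delta v_i},\qquad i\in[k],
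\]
belong to $\sps$. At an outcome where $s_0$ and $s_1$ are both infinite, all their mixtures are infinite and impose no constraint. On the remaining outcomes, define
\[
z=\frac{e^{-\alpha s_1}-e^{-\alpha s_0}}{(1-p)e^{-\alpha s_0}+pe^{-\alpha s_1}}\in[-3,3],\qquad w_i=\delta v_iz .
\]
Then $|\gamma w_i|\le\frac12$, and we have the identity
\[
\sigma_i=E^\alpha_p-\alpha^{-1}\log(1+w_i).
\]
In particular, $|\sigma_i-E^\alpha_p|\le2|w_i|/\alpha\le6\delta/\eta_\ell\le\frac12$. So $\sigma_i\le\sigma_j+1$ for all $i,j$.

For $|\gamma w|\le\frac12$,
\[
\gamma\log(1+w)-\log(1+\gamma w)=\int_0^w\frac{\gamma(\gamma-1)\xi}{(1+\xi)(1+\gamma\xi)}\,d\xi\ge\frac29(\gamma_0-1)w^2,
\]
because the denominator lies in $(0,\frac94]$. Put $r=\gamma\delta z\in[-1,1]$. Since $\alpha^{-1}=\eta^{-1}\gamma$, it follows that
\[
\sigma_i\le E^\alpha_p-cz^2-\eta^{-1}\log(1+rv_i),\qquad i\in[k].
\]
Now apply local $F$-mixability to $L$ and $\sigma_1,\dots,\sigma_k$. Using monotonicity, translation equivariance and \eqref{flat} at each outcome, we obtain an action $a$ with
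\begin{equation}\label{gain}
\ell(a)\le F(L+\sigma)-F(L)\le E^\alpha_p-cz^2
\end{equation}
wherever $z$ is defined. The constant $c$ does not depend on $\alpha$, $p$, $s_0$, $s_1$ or the outcome.

\medskip\noindent\textbf{Step 3: raising the learning rate.}
Let $\alpha<\beta\le2\alpha$ and $\rho=\beta/\alpha-1\in(0,1]$. Fix an outcome where $z$ is defined. Let $J$ be a Bernoulli variable with mean $p$, and let $U=e^{-\alpha(s_J-E^\alpha_p)}$. Then $U=1+(J-p)z$, so $\mathbb EU=1$ and $\mathbb EU^2\le1+z^2/4$. H\"older's inequality gives $\mathbb EU^{1+\rho}\le(\mathbb EU^2)^\rho$. Hence
\begin{equation}\label{cost}
E^\alpha_p-E^\beta_p=\beta^{-1}\log\mathbb EU^{1+\rho}\le\frac{\rho z^2}{4\beta}=\frac14\Big(\frac1\alpha-\frac1\beta\Big)z^2 .
\end{equation}

Choose $\alpha<\eta_\ell<\beta$ so close to $\eta_\ell$ that $\beta\le2\alpha$ and $\alpha^{-1}-\beta^{-1}\le4c$. Then \eqref{gain} and \eqref{cost} give $\ell(a)\le E^\beta_p$ at every outcome. This holds for all $s_0,s_1\in\sps$ and $p\in[\frac13,\frac23]$. By Lemma \ref{lem:basic}(b), $\ell$ is $\beta$-mixable, contradicting $\beta>\eta_\ell$.\qed

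\subsection{Proof of Proposition \ref{prop:two}}

Label the experts $0$ and $1$. Fix $0<\alpha<B^{-1}\log2$, and put $\rho=1-e^{\alpha B}/2>0$. Given $\eps>0$, take $T>B/\eps$ and a strategy for this horizon. By Lemma \ref{lem:pad}, its guarantee holds at all times $t\le T$.

Call a play of length $t\le T$ \emph{costly} if $E^\alpha_{1/2}(L_t)$ is finite and $\Loss(t)\ge E^\alpha_{1/2}(L_t)+t\eps$. The empty play is costly. Every costly play satisfies
\[
\min_\theta L_t(\theta)+t\eps\le E^\alpha_{1/2}(L_t)+t\eps\le\min_\theta L_t(\theta)+B<+\infty .
\]
So $t<T$. Moreover, the weights $\frac12\exp\big(\alpha E^\alpha_{1/2}(L_t)-\alpha L_t(\theta)\big)$ of the two experts, which sum to one, are at most $1-\rho$.

Take a costly play of maximal length $t$, and let $p_\eps\in[\rho,1-\rho]$ be the weight of expert $1$ at its end. Let $a$ be the strategy's reply to arbitrary advice $(a_0,a_1)$ in round $t+1$. For each outcome $x$,
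\[
E^\alpha_{1/2}(L_{t+1})=E^\alpha_{1/2}(L_t)+E^\alpha_{p_\eps}(\ell_x(a_0),\ell_x(a_1)).
\]
The extended play is not costly, so $\ell(a)\le E^\alpha_{p_\eps}(\ell(a_0),\ell(a_1))+\eps$. Consequently $E^\alpha_{p_\eps}(s_0,s_1)+2\eps\in\sps$ for all $s_0,s_1\in\spsb$.

Let $\eps\downarrow0$ along a sequence for which $p_\eps$ converges to some $p\in[\rho,1-\rho]$. By \eqref{contp}, $\spsb$ is stable under $E^\alpha_p$. Lemma \ref{lem:basic}(c) gives $\bar\eta_\ell\ge\alpha$, and we let $\alpha\uparrow B^{-1}\log 2$.\qed

\subsection{Proof of Theorem \ref{thm:value}}

Write $\eta=\bar\eta_\ell$. Lemma \ref{lem:pad} shows that $W_T(F)$ is non-decreasing. By Lemma \ref{lem:basic}(a), the bound \eqref{aa} can be guaranteed up to any $\eps>0$. So for every $\pi\in\Delta_k$,
\begin{equation}\label{upper}
W_T(F)\le\sup_{d\in\R^k}\big[E^\eta_\pi(d)-F(d)\big].
\end{equation}

For the lower bound we use the value function of the game as a potential, a standard device (see, e.g., \cite{RSS12}). Let $V_T(L)=-W_T(F(L+\cdot))$. Then $V_0=F$ and $V_{T+1}\le V_T$. Since $F(L+d)\ge F(L)+\min_id_i$, the bound \eqref{upper} for the potential $F(L+\cdot)$ and uniform $\pi$ gives $V_T\ge F-\eta^{-1}\log k$. Each $V_T$ is a potential, and hence so is $V=\lim_TV_T\le F$. Potentials are $1$-Lipschitz, so the convergence is uniform on compact sets. By translation equivariance, it is uniform on every set on which $\max_iL_i-\min_iL_i$ is bounded.

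We claim that $\bar\ell$ is locally $V$-mixable. Fix $L\in\R^k$ and $s_1,\dots,s_k\in\spsb$ with $s_i\le s_j+1$, and let $\eps>0$. Choose actions $a_i\in\cA$ with $\ell(a_i)\le s_i+\eps$. Choose $T$ such that $V_T(L+s(x))\le V(L+s(x))+\eps$ for all $x$ with $s(x)$ finite. Since $V_{T+1}\ge V$, some strategy guarantees
\[
\Loss(T+1)\le F(L+L_{T+1})-V(L)+\eps
\]
whenever $L_{T+1}$ is finite. Let $a$ be its reply to the advice $(a_1,\dots,a_k)$ in the first round.

Suppose that the first outcome is some $x$ with $s(x)$ finite. Then $L_1\le s(x)+\eps$, and $\ell_x(a)$ is finite by Lemma \ref{lem:pad}. The rest of the strategy is a $T$-round strategy for the potential $F(L+L_1+\cdot)$. Its guarantee shows that $-V_T(L+L_1)\le-V(L)+\eps-\ell_x(a)$. Therefore
\[
\ell_x(a)\le V_T(L+L_1)-V(L)+\eps\le V(L+s(x))-V(L)+3\eps .
\]
Consider the non-negative function equal to $V(L+s(x))-V(L)$ where $s(x)$ is finite, and to $+\infty$ elsewhere. As $\eps$ was arbitrary, it is an action of $\bar\ell$. This proves the claim.

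Theorem \ref{thm:pot}, applied to $\bar\ell$ and $V$ at $L=0$, gives $\pi\in\Delta_k$ with $F(d)\ge V(d)\ge V(0)+E^\eta_\pi(d)$ for all $d$. Thus
\[
\sup_{d\in\R^k}\big[E^\eta_\pi(d)-F(d)\big]\le-V(0)=\lim_{T\to\infty}W_T(F).
\]
Together with \eqref{upper}, this proves the formula and shows that the minimum is attained.\qed

\subsection{Proof of Theorem \ref{thm:pen}}

An achievable penalty is non-negative, as the case $T=0$ shows.

For (ii), suppose that $R$ is achievable and finite at mutually singular $\nu_0,\nu_1$. Split $\Theta$ into two cells carrying $\nu_0$ and $\nu_1$, and use advice that is constant on each cell. Proposition \ref{prop:two} applies with $B=\max_jR(\nu_j)+1$, so $\bar\eta_\ell>0$.

The converse in (i) follows from \eqref{aa} and Lemma \ref{lem:basic}(a). It remains to find a prior for an achievable $R$ when $\eta=\bar\eta_\ell>0$.

\medskip\noindent\textbf{Step 1: a prior on each partition.}
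For a partition $Q$ with $k$ cells, $F_Q(d)=\inf_{\mu\in\cP}[\ip{\mu_Q}{d}+R(\mu)]$ is a potential on $\R^k$. Restricting to advice that is constant on the cells gives $W_T(F_Q)\le0$ for all $T$. By Theorem \ref{thm:value}, there is $m\in\Delta_k$ with $F_Q\ge E^\eta_m$. By \eqref{dual}, $\KL(\mu_Q\|m)\le\eta R(\mu)$ for all $\mu$. This settles the case of a finite pool.

\medskip\noindent\textbf{Step 2: a finitely additive prior.}
The finitely additive probabilities on $\Sigma$ form a compact subset of $[0,1]^\Sigma$. Let $\Pi(Q)$ consist of those $\nu$ with $\KL(\mu_Q\|\nu_Q)\le\eta R(\mu)$ for all $\mu\in\cP$. It is closed, because $\KL$ is lower semicontinuous on $\Delta_k\times\Delta_k$. It is non-empty by Step 1: put mass $m_i$ at a point of the $i$th cell. It shrinks when $Q$ is refined, and finitely many partitions have a common refinement. By compactness, some $\nu$ belongs to every $\Pi(Q)$.

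\medskip\noindent\textbf{Step 3: a countably additive prior.}
We pass to the countably additive part of $\nu$ in the sense of Yosida and Hewitt \cite{YH52}. Let $\nu'(B)$ be the infimum of $\sum_n\nu(C_n)$ over all countable measurable partitions $(C_n)$ of $B$. To see that $\nu'$ is a measure, let $B$ be a countable disjoint union of measurable sets $B^j$. Concatenating partitions gives $\nu'(B)\le\sum_j\nu'(B^j)$. Conversely, every countable partition $(C_n)$ of $B$ satisfies
\[
\sum_n\nu(C_n)\ge\sum_j\sum_n\nu(C_n\cap B^j)\ge\sum_j\nu'(B^j).
\]

Fix $\mu$ with $R(\mu)<+\infty$, a partition $Q=(B_1,\dots,B_k)$, and $\eps>0$. Taking finite unions in a nearly optimal countable partition of $B_i$, we find sets $B_{i,N}\uparrow B_i$ with $\nu(B_{i,N})\le\nu'(B_i)+\eps$. Let $Z_N$ be the complement of $\bigcup_iB_{i,N}$. Apply Step 2 to the partition formed by the non-empty sets among $B_{1,N},\dots,B_{k,N},Z_N$. Since $\nu(Z_N)\le1$,
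\[
\eta R(\mu)\ge\sum_i\mu(B_{i,N})\log\frac{\mu(B_{i,N})}{\nu'(B_i)+\eps}+\mu(Z_N)\log\mu(Z_N).
\]
As $\mu$ is countably additive, $\mu(Z_N)\to0$. Letting $N\to\infty$ and then $\eps\downarrow0$ gives
\[
\eta R(\mu)\ge\sum_i\mu(B_i)\log\frac{\mu(B_i)}{\nu'(B_i)} .
\]
Since $R$ is finite somewhere, the partition with one cell shows that $\nu'(\Theta)>0$. Also $\nu'(\Theta)\le1$, so the probability measure $\pi=\nu'/\nu'(\Theta)$ satisfies $\pi\ge\nu'$. Hence $\KL(\mu_Q\|\pi_Q)\le\eta R(\mu)$ for all $\mu$ and $Q$, and \eqref{part} completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:op}}

Since $\ell$ is regular, $\bar\eta_\ell=\eta_\ell$.

(i) If $\ell$ is $\Phi$-mixable, then $\eta_\ell>0$ and $D_\Phi(\cdot,q)\ge\eta_\ell^{-1}\KL(\cdot\|q)$ by Theorem \ref{thm:main}(i). So $D_\Phi(\cdot,q)$ is achievable by Theorem \ref{thm:pen}(i).

Conversely, suppose that all these penalties are achievable. If $\nu_0,\nu_1\in\cM$ are mutually singular, then $D_\Phi(\cdot,\frac12\nu_0+\frac12\nu_1)$ is finite at both. So $\eta_\ell>0$ by Theorem \ref{thm:pen}(ii). For each $q\in\cM$, Theorem \ref{thm:pen}(i) gives $\pi$ with $\eta_\ell D_\Phi(\cdot,q)\ge\KL(\cdot\|\pi)$. Evaluating at $q$ shows that $\pi=q$. Hence $\eta_\ell\kappa_\Phi\ge1$, and Theorem \ref{thm:main}(iii) applies.

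(ii) By Lemma \ref{lem:pad}, the minimax regret is non-decreasing in $T$. Its limit is at most $c\in\R$ exactly when the penalty equal to $c$ on $\mathcal C$ and to $+\infty$ elsewhere is achievable. By Theorem \ref{thm:pen}(i), this holds exactly when $\sup_{\mu\in\mathcal C}\KL(\mu\|\pi)\le\eta_\ell c$ for some $\pi\in\cP$.\qed

\end{document}
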